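# Sharp Size Bounds and a Sweep Algorithm for Deterministic Consumption–Saving Problems with a Safety Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic finite-horizon consumption–saving problems with HARA utility, piecewise-affine transitions, and optimal consumption locally bounded away from zero. Liu and Iskhakov (2026) proved that the optimal policy has finitely many affine segments and can be computed up to a root-finding tolerance. Their general bound on the number of segments is exponential in the horizon. We replace it with a sharp bound that is linear in the size $N$ of the model. We then compute an exact representation of the policies at all dates in $O(N\log N)$ real-arithmetic operations and $O(N)$ exact solutions of two-equation systems. For CRRA utility with a fixed rational coefficient $\gamma\ne1$, no equation has to be solved, and for $\gamma=2$ the operation count is optimal among algebraic computation trees. A second algorithm is exact and free of root finding for every utility in the class, and takes $O(N^2)$ operations. The results allow benefit cliffs.

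**Keywords:** dynamic programming, safety net, non-convex optimization, Hopf–Lax formula, computational complexity

**JEL codes:** C61, C63, D15

## 1 Introduction

Consumption floors, tapered transfers and tax brackets make next-period wealth a piecewise-affine function of saving. Households facing such schedules, like those in Hubbard et al. (1995), solve a non-convex problem. Their consumption jumps at the wealth levels where one saving plan overtakes another, and each jump can generate further jumps at earlier dates. Extensions of the endogenous grid method of Carroll (2006), notably Fella (2014) and Iskhakov et al. (2017), approximate these switching points on a grid.

The closest earlier work is the policy-tree descendant (PTD) algorithm of Liu and Iskhakov (2026). Their Theorem 4 covers deterministic models with HARA utility, continuous nondecreasing piecewise-affine transitions, and consumption locally bounded away from zero. It states that the policy has finitely many affine segments, and that PTD finds them in finitely many operations, up to a root-finding tolerance.

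That theorem leaves room for improvement in size, cost and accuracy. With $B\ge2$ increasing branches per date and horizon $T$, the accompanying bound on the number of segments is of order $B^{T-1}$. Processing $n$ candidates at a single date is bounded by $O(n^2)$ root-finding problems. Finally, the tolerance is guaranteed only relative to the computed solution of the next date, and the algorithm needs the sign of a limit at infinite wealth.

This paper improves the theorem in all three respects, for the same class enlarged to allow downward jumps in the transitions. Let $N$ be the size of the model, which is proportional to $T$ when the terminal policy and each transition have a bounded number of pieces. All operation counts refer to exact real arithmetic.

- **Size.** A date with $B$ increasing branches and $K$ corner candidates adds at most $B+K-1$ segments to the policy. The bound is attained (Theorem 1).
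- **Cost.** All $T$ policies can be represented exactly after $O(N\log N)$ operations and $O(N)$ exact solutions of two-equation systems. For CRRA utility with fixed rational $\gamma\neq1$, the systems are unnecessary (Theorem 2). For $\gamma=2$ there is a matching lower bound for algebraic computation trees (Theorem 3).
- **Accuracy.** For every utility in the class, including the logarithm, $O(N^2)$ operations give an exact representation without root finding (Theorem 4).

The main idea is to let consumption within a period proceed along a continuous clock. A policy segment then disappears at a clock time determined by itself and its two neighbors. Under HARA utility, moving back one date multiplies all these times on a given branch by the same constant. Their order is preserved, so whole blocks of segments can be moved back without being examined.

Several ingredients are borrowed. The closed-form Euler step and the corner candidates come from Liu and Iskhakov (2026). The clock is that of the Hopf–Lax formula (Evans, 2010, Section 3.3). Following discontinuities until they collide is the idea of front tracking (Dafermos, 1972), and our deletion events follow the Voronoi sweep of Fortune (1987). Implicit updating of many pieces at once is used in convex chain problems by Kolmogorov et al. (2016). Among other non-convex dynamic programs, Bhathena et al. (2024) obtain linearly many pieces and quadratic time for quadratic problems with indicator variables, and Papadopoulos (2026) obtains $O(n\log n)$ time for lot sizing with a quantity discount. Those models do not have piecewise-affine returns on the state.

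Section 2 states the model. Section 3 develops the sweep algorithm and gives the size and cost bounds. Section 4 removes root finding for all utilities in the class, and Section 5 concludes. Appendix A contains the proofs.

## 2 Life-Cycle Model with Piecewise-Affine Transitions

An agent with wealth $x$ consumes $c$ and saves $a=x-c$. Given a terminal payoff $v_T$, her value functions satisfy

$$v_t(x)=\max_{0<c\le x}\{u(c)+\beta v_{t+1}(f_t(x-c))\},\qquad x>0,\quad t<T. \tag{1}$$

The policy $c_t^*$ selects the smallest optimal consumption.

**Assumption 1.** We have $0<\beta<1$, and:

1. On $\mathbb R_{++}$, $u$ is twice continuously differentiable, $u'>0>u''$, and $-u'(c)/u''(c)=\tau_0+\tau_1c$.
2. Each $f_t:\mathbb R_+\to\mathbb R_{++}$ has finitely many affine branches, is left-continuous, and satisfies $f_t(a+)\le f_t(a)$.
3. Optimal choices exist. At each date they are bounded away from zero, uniformly on compact sets of positive wealth.
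4. The terminal policy $c_T^*$ is positive and right-continuous, has finitely many affine pieces with nonnegative slopes, and has no upward jump. The payoff $v_T$ is continuous, with $v_T'(x\pm)=u'(c_T^*(x\pm))$.

This is Assumption 1 of Liu and Iskhakov (2026), except that they require $f_t$ to be continuous and nondecreasing. For such transitions, their Lemma 1 shows that condition 3 follows from the others when $u'(0+)=\infty$.

Condition 1 forces $\tau_0,\tau_1\ge0$. Thus $u$ is CARA if $\tau_1=0$, and otherwise is a shifted CRRA function with coefficient $\gamma=1/\tau_1$. We extend it by the same formula to
$$D=\{c:\tau_0+\tau_1c>0\}\supseteq\mathbb R_{++}.$$
Then $u'$ is a decreasing bijection from $D$ to $\mathbb R_{++}$. For $\theta>0$, the inverse-Euler map $\psi_\theta=(u')^{-1}\circ(\theta u')$ is an affine bijection of $D$, and

$$\psi_\theta(c)=p+qc,\quad q>0,\qquad u(p+qc)=\theta q\,u(c)+e. \tag{2}$$

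Here $p,q,e$ depend on $\theta$. The last identity follows by integrating $u'(p+qc)=\theta u'(c)$.

**Lemma 1 (reductions).** *Under Assumption 1, suppose that $v_{t+1}$ is continuous and increasing.*

*(a) The running maximum $\bar f_t(a)=\max_{0\le b\le a}f_t(b)$ is continuous, nondecreasing and piecewise affine. Substituting it for $f_t$ changes neither $v_t$ nor the optimal choices.*

*(b) Let $W=\beta v_{t+1}\circ\bar f_t$. If $a\ge x>0$ and $x-a\in D$, then $u(x-a)+W(a)<v_t(x)$.*

The hypothesis holds for $v_T$, and Lemma 5 carries it to earlier dates. The running maximum takes one pass over the branches to compute, so from now on we take $f_t=\bar f_t$. Each maximal affine branch is then *rising* or *flat*.

Let $B_t$ be the number of rising branches. Let $K_t$ be one plus the number of kinks at which the slope falls; these kinks and $a=0$ are the corner candidates. Write $n_t$ for the number of maximal affine segments of $c_t^*$. The model is described by $\Theta(N)$ numbers, where

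$$N=n_T+\sum_{t<T}(B_t+K_t). \tag{3}$$

An *elementary operation* is an arithmetic operation or comparison on real numbers, a memory access, or an evaluation of $u$, $u'$ or $(u')^{-1}$.

## 3 Sweep Algorithm for Deterministic Models

### 3.1 Following the policy tree within a period

The exponential bound allows every segment at $t+1$ to have a child on every rising branch. But distinct rising branches lead to non-overlapping ranges of wealth. A segment can therefore have several children only if it straddles the image of a kink. This observation is the source of the linear bound.

To decide which children survive, we give the agent $s$ units of time in which to consume at a constant rate:

$$U(s,x)=\max_{a\ge0,\ (x-a)/s\in D}\Big\{s\,u\Big(\frac{x-a}{s}\Big)+W(a)\Big\},\qquad 0<s\le1. \tag{4}$$

As $s$ runs from $0$ to $1$, this deforms $W$ into $v_t$. We will see that new segments appear only at $s=0$. Afterwards the switching points move continuously, and a segment disappears when its two endpoints collide.

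### 3.2 Arcs, junctions and meeting times

It is convenient to store a policy segment together with its value and without its endpoints.

**Definition 1.** An *arc* is a curve of points $(x,c,w)\in\mathbb R\times D\times\mathbb R$ along which $dw=u'(c)\,dx$, and whose projection $(x,c)$ traces the part in $\mathbb R\times D$ of a line. The line is either vertical, in which case the arc is a *corner*, or has slope $b\ge0$, in which case the arc is *regular*.

On a corner, $x$ and $w$ are constant. A regular arc $g$ through $(x_0,c_0,w_0)$ is the graph of an affine function $c_g$ and a function $w_g$, over an open interval that is unbounded above:

$$w_g(x)=\begin{cases}w_0+\big(u(c_g(x))-u(c_0)\big)/b,&b>0,\\ w_0+u'(c_0)(x-x_0),&b=0.\end{cases} \tag{5}$$

For $s\ge0$, and for a rising branch $a\mapsto Ra+y$ with $\psi_{\beta R}(c)=p+qc$, define

$$E_s(x,c,w)=(x+sc,\ c,\ w+su(c)),\qquad P(x,c,w)=\Big(\frac{x-y}{R},\ p+qc,\ \beta w\Big). \tag{6}$$

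Both maps are bijections that preserve the relation $dw=u'(c)\,dx$, and both send arcs to arcs. Moreover $E_sE_{s'}=E_{s+s'}$, and $E_sg$ is regular whenever $s>0$. We write $c_g(s,x)$ and $w_g(s,x)$ for the functions of $E_sg$. On affine coefficients, $E_1P$ is the descendant operator of PTD.

**Definition 2.** A *junction* of an ordered pair $(g,h)$ of distinct regular arcs is a point $\xi$ with $w_g(\xi)=w_h(\xi)$ and $c_g(\xi)\ge c_h(\xi)$. A junction *at time $s$* is a junction of $(E_sg,E_sh)$.

**Lemma 2 (junctions).** *Let $(g,h)$ have a junction $\xi$, and put $c^-=c_g(\xi)$ and $c^+=c_h(\xi)$.*

*(a) The junction is unique. For any $x$, the sign of $x-\xi$ can be found from $g$ and $h$ in $O(1)$ elementary operations.*

*(b) At every time $s\ge0$ the pair has a junction $\xi(s)$. It is continuous in $s$, and*
$$\xi+sc^+\le\xi(s)\le\xi+sc^-. \tag{7}$$
*Both inequalities are strict if $s>0$ and $c^->c^+$.*

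Part (a) lets us use a switching point without computing it. We next describe collisions.

**Definition 3.** Let $g\ne h$ and $h\ne k$ be arcs with no point common to all three. They *meet* at time $s>0$ if $(g,h)$ and $(h,k)$ have the same junction at time $s$.

**Lemma 3 (meeting times).** *Such a triple meets at most once. Denote the time by $\sigma(g,h,k)$, with $\sigma=\infty$ if there is none. At all times after $\sigma$, the junction of $(g,h)$ is strictly to the right of that of $(h,k)$. For any $\beta,R>0$,*

$$\sigma(Pg,Ph,Pk)=\frac{\sigma(g,h,k)}{qR}. \tag{8}$$

*If $\sigma(g,h,k)>1$, then $\sigma(E_1g,E_1h,E_1k)=\sigma(g,h,k)-1$.*

A *meeting-time computation* returns $\sigma$. That is, it solves the two equations $w_g(s,x)=w_h(s,x)=w_k(s,x)$ subject to $s>0$ and $c_g\ge c_h\ge c_k$, or reports that they have no solution.

### 3.3 The algorithm and its exactness

**Definition 4.** A *chain* is a list of regular arcs whose consecutive pairs are distinct and have junctions $\xi_1<\dots<\xi_{n-1}$. The *piece* of the $j$th arc is $[\xi_{j-1},\xi_j]$, where the outer pieces extend to the ends of their arcs' domains. The chain *represents date $t$* if its pieces cover $\mathbb R_{++}$ and, there, its arcs give $v_t$ and $c_t^*$. At a junction we use the arc on the right.

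Neighbors in a chain have different consumption rules, since equal rules and a junction would make the arcs identical. Hence $n_t$ is one plus the number of positive junctions. Condition 4 of Assumption 1 supplies a chain representing $T$.

**Definition 5.** Given a chain representing $t+1$, the *seed list* at $t$ is formed in increasing order of saving, as follows.

1. For each rising branch, let $(z,z')$ be the interior of its image. Its *block* consists of the arcs whose pieces meet $(z,z')$. Apply the branch's map $P$ to the block. Each resulting arc agrees with $W$ on its *band*, which is the nondegenerate closed interval of the branch that $f_t$ maps into the original piece.
2. Insert the corner with $x=\alpha$ and $w=W(\alpha)$ at each of the following points $\alpha$: zero, the left end of each flat branch, and each kink between rising branches at which $c_L<c_R$. Here $c_L$ and $c_R$ are the consumptions at $\alpha$ on the adjacent arcs. The corner's band is the flat branch starting at $\alpha$ if there is one, and $\{\alpha\}$ otherwise.
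3. Merge identical neighbors, together with their bands.

The bands are consecutive and cover $\mathbb R_+$. Let $a_j$ be the common endpoint of bands $j$ and $j+1$.

**Lemma 4 (seed list).** *The seed list has at most $n_{t+1}+B_t+K_t-1$ arcs. For all small $s>0$, its image under $E_s$ is a chain, and the $j$th junction tends to $a_j$ as $s\downarrow0$. No three consecutive arcs have a common point.*

**Algorithm 1: Sweep**

```
L ← the chain representing T
for t = T−1, …, 1:
    L ← the seed list formed from L
    while some three consecutive arcs of L have σ ≤ 1:
        take three consecutive arcs with the least σ
        delete the middle one
    L ← E₁L
    store L as the chain for date t
```

**Lemma 5 (one backward step).** *Under Assumption 1, one pass of the outer loop turns a chain representing $t+1$ into a chain representing $t$.*

The size bound follows from the last two lemmas.

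**Theorem 1 (sharp size of the policy).** *Under Assumption 1, each $c_t^*$ is piecewise affine, and for $t<T$,*

$$n_t\le n_{t+1}+B_t+K_t-1,\qquad\text{so that}\qquad n_t\le n_T+\sum_{r=t}^{T-1}(B_r+K_r-1). \tag{9}$$

*For $u(c)=-1/c$, any admissible $\beta$ and terminal data, and any integers $B_t\ge1$ and $1\le K_t\le B_t+1$, there are continuous nondecreasing transitions with these counts for which equality holds at every date.*

This replaces the recursion $n_t\le Bn_{t+1}+K$ in equation (19) of Liu and Iskhakov (2026); the two agree when $B=1$. The example in their Appendix B has $(B_2,K_2)=(2,1)$ and $(B_1,K_1)=(3,2)$. There (9) gives $n_2\le3$ and $n_1\le7$, which are the counts they report.

**Theorem 2 (exactness and cost of the sweep).** *Under Assumption 1:*

*(a) Algorithm 1 can be implemented with $O(N\log N)$ elementary operations and $O(N)$ exact meeting-time computations.*

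*(b) If $\tau_1$ is a fixed rational number other than $0$ and $1$, then $O(N\log N)$ elementary operations alone suffice, with a constant depending on $\tau_1$. This covers CRRA utility with any fixed rational $\gamma\ne1$.*

*(c) From the output, $c_t^*(x)$ and $v_t(x)$ are obtained exactly, for any $t$ and $x>0$, in $O(\log N)$ elementary operations. The affine rules of $c_t^*$ are listed in order in $O(n_t+\log N)$ operations. Given its two arcs, a switching point $\xi$ is enclosed in an interval of length $\varepsilon<1$ in $O(\log((2+\xi)/\varepsilon))$ operations.*

*Remark.* The tolerance in (c) refers to the true switching point of problem (1). It enters only after backward induction is complete, so it does not propagate across dates. No limit at infinite wealth is evaluated. Also, with bounded $B_t$ and $n_T$, the policies can have order $T^2$ segments in total, while the cost is $O(T\log T)$. This is possible because consecutive dates share most of their representation.

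### 3.4 Optimality of the running time

For $u(c)=-1/c$, Theorem 2(b) uses only arithmetic, comparisons and square roots. These are the operations of an algebraic computation tree, and in that model the bound cannot be improved.

**Theorem 3 (lower bound).** *Let $u(c)=-1/c$. Algebraic computation trees that list the affine rules of $c_1^*$ from left to right, for models of size $N$ satisfying Assumption 1, need $\Omega(N\log N)$ operations in the worst case. This holds even for concave transitions with two branches.*

## 4 An Algorithm without Root Finding for All HARA Utilities

Theorem 2(b) excludes logarithmic utility, CARA utility and irrational $\gamma$. In these cases we can avoid meeting times by skipping the deletions. A dominated candidate does no harm, provided it is restricted to feasible plans and is never duplicated.

A *segment* of a regular arc is its restriction to a nondegenerate interval. Given a list of segments and $z>0$, we define two winners:

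- The *right winner* at $z$ maximizes $(w_g(z),-c_g(z),-c_g')$ lexicographically among segments defined on some interval $[z,z+\delta]$.
- The *left winner* at $z$ maximizes $(w_g(z),c_g(z),-c_g')$ lexicographically among segments defined on some interval $[z-\delta,z]$.

**Algorithm 2: Descent without deletion**

```
Λ ← the terminal arcs, restricted to their pieces in x > 0
for t = T−1, …, 1:
    for each rising branch, with image from z to z′:
        take the sublist of Λ from the right winner at z
            to the left winner at z′ (to the end if z′ = ∞)
        restrict its segments to z ≤ x ≤ z′; drop degenerate ones
        apply P
    concatenate the blocks
    insert corners and merge at the seams, as in Definition 5
    Λ ← the image of this list under E₁; store Λ
```

**Theorem 4 (exactness without root finding).** *Under Assumption 1, Algorithm 2 takes $O(N^2)$ elementary operations. For every $t$ and $x>0$, the right winner at $x$ in the date-$t$ list gives $c_t^*(x)$ and $v_t(x)$ exactly, in $O(N)$ elementary operations. Every switching point can afterwards be enclosed to any prescribed tolerance by bisection.*

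## 5 Conclusion

Under Assumption 1, the number of policy segments grows at most linearly with the size of the model, however many branches the budget has. The policies can be represented exactly without a grid or root finding. This takes quadratic time in general, and near-linear time for CRRA utility with fixed rational $\gamma\ne1$.

These results count operations in exact arithmetic. We have not analyzed rounding error or timed an implementation, and the constant in Theorem 2(b), which comes from quantifier elimination, may be large. We do not know whether logarithmic utility admits a near-linear algorithm that uses elementary operations alone. Upward jumps in the transition, discrete choices and income risk are outside the class studied here.

## Appendix A Mathematical Proofs

**Proof of Lemma 1.** (a) The function $f_t$ is upper semicontinuous, so the running maximum is attained. It is piecewise affine and nondecreasing, and it is continuous because $f_t$ is left-continuous with no upward jump. If $f_t(a)<\bar f_t(a)$, some $b<a$ has $f_t(b)=\bar f_t(b)=\bar f_t(a)$. Saving $b$ is then strictly better than saving $a$ under either transition. Both problems thus reduce to the set where the transitions agree.

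(b) Fix $a_0\ge x$ with $x-a_0\in D$. Let $a$ maximize the continuous function $b\mapsto u(x-b)+W(b)$ on $[0,a_0]$, and suppose $a\ge x$. For $x'>a$ and $b<a$, strict concavity gives
$$u(x'-b)-u(x'-a)<u(x-b)-u(x-a)\le W(a)-W(b).$$
Every optimal consumption at $x'$ is therefore at most $x'-a$. Letting $x'\downarrow a$ contradicts condition 3. So all maximizers are below $x$, the maximum equals $v_t(x)$, and $a_0$ does not attain it. ∎

**Proof of Lemma 2.** (a) Extend $c_g$ and $c_h$ affinely to $\mathbb R$, and let $I=\{x:c_g(x)\ge c_h(x),\ c_h(x)\in D\}$. This interval is given by affine inequalities and contains every junction. On $I$,
$$(w_g-w_h)'=u'(c_g)-u'(c_h)\le0.$$
Equality holds at no more than one point, since $c_g\equiv c_h$ would imply $g=h$. Thus $w_g-w_h$ is strictly decreasing on $I$, and the junction is unique. To locate $x$, first compare it with $I$. If $x\in I$, the sign of $x-\xi$ is that of $w_h(x)-w_g(x)$.

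(b) We first record two identities. For a point $(x_0,c_0,w_0)$ of any arc $g$, we have $w_g(s,x_0+sc_0)=w_0+su(c_0)$. Since $\partial_xw_g=u'(c_g)$, it follows that $\partial_sw_g=u(c_g)-c_gu'(c_g)$. Along any line $x=a+sc$ with $c\in D$, concavity then gives

$$\frac{d}{ds}w_g(s,a+sc)=u(c_g)+u'(c_g)(c-c_g)\ge u(c), \tag{A.1}$$

with strict inequality unless $c_g=c$. If $g$ is regular with slope $b$, then (6) also gives

$$c_g(s,a+sc)-c=\frac{c_g(a)-c}{1+bs}. \tag{A.2}$$

Now put $x_\pm=\xi+sc^\pm$. At $x_+$, the arc $E_sh$ has consumption $c^+$ and value $w_h(\xi)+su(c^+)$. By (A.2) and (A.1), $E_sg$ is defined there, with $c_g\ge c_h$ and $w_g\ge w_h$. Symmetrically, at $x_-$ we have $c_g=c^-\ge c_h\ge c^+$ and $w_g\le w_h$. The value inequalities are strict if $s>0$ and $c^->c^+$.

Both points lie in the interval $I$ of the pair at time $s$. The intermediate value theorem therefore gives a junction satisfying (7). It is the unique zero in $[x_+,x_-]$ of a jointly continuous function, so it is continuous in $s$. ∎

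**Proof of Lemma 3.** Suppose the triple meets at $(s_0,x_0)$. There $c_g\ge c_h\ge c_k$, and one inequality is strict because the arcs have no common point. Apply (7) from time $s_0$. For $s>s_0$, the junction of $(g,h)$ is at least $x_0+(s-s_0)c_h$, and that of $(h,k)$ is at most this number. One of these bounds is strict. This proves the reversal, and hence uniqueness.

Put $s'=s/(qR)$. By (2) with $\theta=\beta R$,
$$E_{s'}P(x,c,w)=PE_s(x,c,w)+(s'p,\ 0,\ s'e).$$
The map $P$ is strictly increasing in each coordinate separately, so it and its inverse preserve junctions. The same is true of a common translation in $x$ and $w$. Hence $(g,h,k)$ meets at $s$ exactly when $(Pg,Ph,Pk)$ meets at $s'$. The last claim follows from $E_sE_1=E_{s+1}$. ∎

**Proof of Lemma 4.** *Length.* The size of a block is one plus the number of junctions in $(z,z')$. These intervals are disjoint subsets of $\mathbb R_{++}$, which contains $n_{t+1}-1$ junctions. The blocks thus have at most $n_{t+1}-1+B_t$ arcs in total.

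At a kink between rising branches with slopes $R_L,R_R$ and image $z$, the condition $c_L<c_R$ means $R_Lv_{t+1}'(z-)>R_Rv_{t+1}'(z+)$. In a chain, $v_{t+1}'(z-)\le v_{t+1}'(z+)$, so $R_L>R_R$. The slope also falls at the left end of any flat branch that does not start at zero. Hence there are at most $K_t$ corners.

*Junctions.* Two corners are never adjacent, so a consecutive pair $(g,h)$ is of one of three kinds.

1. Both arcs are regular. They have a junction at $a_j$, which is either inherited within a block or follows from $c_L\ge c_R$. Lemma 2(b) applies.
2. One arc is a corner located at $a_j$. The arcs share a point $(a_j,c,W(a_j))$, so $a_j+sc$ is their junction at time $s$.
3. The arc $g$ is a corner at $\alpha<a_j$, and $W$ is constant on $[\alpha,a_j]$. Fix a small $\epsilon>0$. As $s\downarrow0$, uniformly on $[a_j-\epsilon,a_j+\epsilon]$,
$$c_g(s,x)=\frac{x-\alpha}{s}\to\infty,\qquad w_g(s,x)=W(a_j)+s\,u\Big(\frac{x-\alpha}{s}\Big)\to W(a_j),$$
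because $u'(\infty)=0$. Meanwhile $c_h(s,x)$ stays bounded, and $w_h(s,x)$ tends to a strictly increasing function that equals $W(a_j)$ at $a_j$. For small $s$ there is therefore a junction within $\epsilon$ of $a_j$.

*Order.* If an interior arc has a nondegenerate band, its two junctions are strictly ordered for small $s$, by convergence. Otherwise it is a corner between rising branches, and its junctions differ by $s(c_R-c_L)>0$. Finally, a point common to three consecutive arcs would make two junctions coincide at all times. ∎

**Proof of Lemma 5.** *Deletions occur in time order.* Call a list *valid at $s$* if its neighbors are distinct, their junctions at time $s$ exist and are weakly increasing, and no three consecutive arcs have a common point. The seed list is valid for small $s$.

If a list is valid at $s$, the reversal in Lemma 3 shows that all its meeting times are at least $s$. By continuity of the junctions, it stays valid up to and including its least meeting time $s^*$. Its junctions are strictly increasing on $[s,s^*)$.

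Suppose $(g,h,k)$ meets at $(s^*,\xi)$ and $h$ is deleted. At this point $w_g=w_k$ and $c_g>c_k$. So $g\neq k$, and $\xi$ is their junction. By uniqueness of the junction, $g$ and $k$ have no common point, and hence neither new triple has one. The shorter list is therefore valid at $s^*$.

Consequently the deletion times are nondecreasing. For each $s\in(0,1]$, applying $E_s$ to the list left by all deletions up to time $s$ gives a chain. Let $U(s,x)$ be the value this chain assigns to $x$; we verify (4) at $s=1$. The first arc is always the corner at zero, so $U$ is defined whenever $x/s\in D$. It is continuous, since junctions move continuously and a deleted piece is a single point.

*No plan exceeds $U$.* Fix $a\ge0$ and $c\in D$, and let $J(s)=U(s,a+sc)$. For $s<1$, some arc is active on this line along a sequence of times decreasing to $s$. By continuity it is active at $s$ as well. By (A.1), the upper right Dini derivative of $J$ is at least $u(c)$. Since $J$ is continuous, $J(s)-su(c)$ is nondecreasing.

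Now choose a sequence $s\downarrow0$ along which a single arc is active. By Lemma 4, $a$ belongs to its band. If the arc is regular, then $J(s)\to W(a)$. If it is a corner at $\alpha\le a$, then
$$J(s)=W(a)+s\,u\big(c+(a-\alpha)/s\big)\ge W(a)+su(c).$$
In both cases,

$$U(1,a+c)\ge u(c)+W(a). \tag{A.3}$$

*Some plan attains $U$.* Let $g$ be a regular seed arc that survives. Let $G(s)\subset g$ be the set of points that $E_s$ carries onto its piece. The map $E_s$ preserves order along $g$, and moves each point at a speed equal to its consumption. By (7), the left junction advances at least as far as the point of $g$ currently on it, and the right junction at most as far. So $G(s)$ shrinks as $s$ grows. As $s\downarrow0$, its ends tend to those of the band. Hence $G(1)$ lies over the band, where $w_g=W$.

Every point of a corner also has the form $(a,c,W(a))$ with $a\geq0$. Thus, whenever $x$ is in the final piece of any arc $g$,

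$$U(1,x)=u(c)+W(x-c)\quad\text{and}\quad x-c\ge0,\qquad\text{where } c=c_g(1,x). \tag{A.4}$$

*Conclusion.* Let $x>0$. By (A.3), $U(1,x)\ge v_t(x)$. Lemma 1(b) then forces $c>0$ in (A.4). So $c$ is feasible and optimal, and $U(1,x)=v_t(x)$.

If $\tilde c$ is any optimal consumption, then $v_t(x+\delta)\ge v_t(x)+u(\tilde c+\delta)-u(\tilde c)$ for $\delta>0$. Hence $u'(\tilde c)\le v_t'(x+)=u'(c_g(1,x))$, where $g$ is active immediately to the right of $x$. That arc therefore gives the smallest optimal consumption. ∎

**Proof of Theorem 1.** Lemmas 4 and 5 give (9) by backward induction.

For equality, suppose the chain at $t+1$ has been constructed. Choose a continuous transition $\varphi$ with $B_t$ rising branches and $K_t-1$ slope decreases, all other kinks being slope increases. Use a final flat branch exactly when $K_t=B_t+1$. Arrange that $\varphi(0)>0$, that every junction is interior to the range of $\varphi$, and that no kink is mapped to a junction.

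The blocks then contain $n_{t+1}-1+B_t$ arcs. The function $v_{t+1}$ is differentiable at the image of each kink. So every slope decrease produces a corner, and no neighbors merge. The seed list has exactly $n_{t+1}+B_t+K_t-1$ arcs.

Set $f_t(a)=\varphi(\lambda a)$. Its seed list is the image of the preceding one under $(x,c,w)\mapsto(x/\lambda,\lambda^{-1/2}c,w)$. This is the map $P$ with $\beta=1$, $R=\lambda$ and $y=0$. By (8), all meeting times are multiplied by $\lambda^{-1/2}$. For small $\lambda$ they exceed $1$, and nothing is deleted. Since $D=\mathbb R_{++}$, all junctions are positive, so equality holds. Condition 3 holds by the lemma of Liu and Iskhakov quoted in Section 2. ∎

**Proof of Theorem 2.** Correctness is Lemma 5. It remains to implement the algorithm.

*Representation.* Store an arc by two of its points, each with the extra coordinate $u(c)$. By (2) and (6), $P$ and $E_1$ are affine in these four coordinates. By Lemma 3, as used in the algorithm, they act on meeting times by increasing affine maps. Any composition of them is therefore described by $O(1)$ numbers.

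A *record* consists of an arc, copies of its neighbors, and their meeting time, which is $\infty$ if a neighbor is missing. Keep the records in the leaves of a 2–3 tree. Such trees support search, insertion, deletion, splitting and concatenation by visiting $O(\log N)$ nodes (Aho et al., 1974, Chapter 4). Each internal node holds:

- a copy of its last record;
- a copy of a record in its subtree with the least meeting time;
- a pending map, which is passed to its children when the node is visited.

The two copies are recomputed from those of the children in $O(1)$ operations. The maps preserve the order of meeting times, so applying one to a whole tree requires only $O(1)$ work at the root. Nodes are copied before modification, which keeps every earlier tree available at the same asymptotic cost. This is the path-copying method (Driscoll et al., 1989).

*Part (a).* The last record of a subtree determines the junction that follows it. By Lemma 2(a), the pieces on either side of any wealth level are therefore located in $O(\log N)$ operations.

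To form a block, locate its ends, split twice, erase the outside neighbors from its end records, and apply $P$ at the root. Then concatenate the blocks and corners, merge, and rewrite $O(1)$ records at each seam. The seed list costs $O((B_t+K_t)\log N)$ operations and $O(B_t+K_t)$ new meeting times.

Each deletion costs $O(\log N)$ operations and at most two new meeting times. By Lemma 4, the number of deletions over all dates is at most $n_T+\sum_t(B_t+K_t-1)\le N$. Initialization needs at most $n_T$ meeting times, and each application of $E_1$ costs $O(1)$. Summing gives (a).

*Part (b).* Meeting times never enter the coordinates of an arc. They are used only in the tests
$$\sigma(g,h,k)\le1\qquad\text{and}\qquad\sigma(g,h,k)\le\sigma(g',h',k').$$
For fixed rational $\gamma\ne1$, the graphs of $u$ and $u'$ are semialgebraic, jointly with the shift and normalization constants of $u$. By (5), (6) and Definition 3, each test is then a fixed first-order formula over the ordered field of reals. Its free variables are those constants and the stored coordinates of at most six arcs.

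By quantifier elimination (Tarski, 1951), every such formula is equivalent to a fixed Boolean combination of polynomial inequalities in its free variables. Each test thus takes $O(1)$ elementary operations. We omit the meeting times from the records and run these tests on the stored triples.

*Part (c).* Descend the date-$t$ tree using Lemma 2(a), and evaluate (5). To list the rules, split off the pieces contained in $(-\infty,0]$ and traverse the rest. To enclose a positive junction, which is known to be finite, double from $1$ and then bisect, using Lemma 2(a) at each step. ∎

**Proof of Theorem 3.** We use the following theorem of Ben-Or (1983). Suppose a computation tree with arithmetic operations, square roots and sign tests decides membership in a subset of $\mathbb R^n$ with $M$ connected components. Then its height is at least $\kappa_1\log M-\kappa_2n$, for absolute positive constants $\kappa_1,\kappa_2$.

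Let $T=n+1$, $\beta=1/2$, $\eta=1/(10(n+1)(2n+3))$ and $\delta=2^{-n}\eta$. For $\theta\in[1,n]^n$, put
$$f_t(a)=\eta+a-\eta\max\{a-\theta_t,0\},\qquad c_T^*(x)=\min\{x,\delta\},$$
with $v_T'=u'\circ c_T^*$. Assumption 1 holds, and $N=4n+2$.

We claim that each $c_t^*$ is continuous and eventually constant, with upper bound $2^{T-t}\delta\le\eta$. Suppose this holds at $t+1$. The seed list has corners at $0$ and $\theta_t$, and each pair of neighbors shares a point. A meeting would then give a point common to three consecutive arcs, so nothing is deleted. Thus $c_t^*$ is continuous and nondecreasing. Its last arc has constant consumption, and $q=(\beta R)^{-1/2}\le2$ gives the bound.

Let $Z_t$ be the set of switching points at $t$. The finite band endpoints form the set $\{0,\theta_t\}\cup f_t^{-1}(Z_{t+1})$. Each endpoint $a$ produces one or two points of $Z_t$ in $[a,a+\eta]$, and all of $Z_t$ arises in this way. If $f_t(a)\le n+1$, then $a\le2(n+1)$ and $|a-f_t(a)|\le2\eta(n+1)$.

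A switching point therefore moves by at most $\eta(2n+3)$ per date. It is lost only if it falls below $f_t(0)=\eta$. By the choice of $\eta$, every $\theta_t$ is within $1/10$ of $Z_1$, and every point of $Z_1$ is within $1/10$ of $\{0,\theta_1,\dots,\theta_n\}$.

Given the ordered rules of $c_1^*$, we obtain $Z_1$ in order by intersecting consecutive lines. In $O(n)$ further operations we can test whether each of $1,\dots,n$ is within $1/10$ of $Z_1$, having first rejected inputs outside $[1,n]^n$.

This test accepts every permutation of $(1,\dots,n)$. Every accepted vector is within $1/5$ of such a permutation in the maximum norm. The accepted set thus has at least $n!$ components, and Ben-Or's theorem gives the result. ∎

**Proof of Theorem 4.** We show by backward induction that the date-$t$ list has three properties.

1. It contains, in order, one segment for each arc of the chain of Algorithm 1, and that segment covers the arc's piece in $\mathbb R_{++}$. The last of these segments ends the list.
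2. Every listed point $(x,c,w)$ with $x>0$ satisfies $w\le v_t(x)$.
3. No two listed segments share a nondegenerate sub-arc.

All three hold at $T$.

*Winners.* Assume the properties at some date. Since $w_g'=u'(c_g)$ and $w_g''=u''(c_g)c_g'$, the two lexicographic rules rank segments by their values immediately to the right and to the left of $z$. A tie means that the arcs are identical, which property 3 excludes. By properties 1 and 2, the winners are therefore the segments of the chain that are active on the corresponding sides of $z$.

*Induction step.* Each block consequently has the same end arcs as the block in Definition 5, and contains that block as a sublist. The corners and merges are the same too. So, before $E_1$ is applied, the list contains the seed list, with whole corners and with regular segments covering their bands. The inclusion of $G(1)$ over the band, shown in the proof of Lemma 5, gives property 1; the last seed arc is never deleted.

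At this stage each listed point $(a,c,w)$ has $a\ge0$ and $w\le W(a)$. Property 2 follows from (A.3).

Within a block, property 3 is preserved by restriction and by injective maps. Different blocks lie over branches with disjoint interiors, and the corners are vertical and distinct. Merging two abutting segments creates no new overlap. This proves property 3.

*Operations.* The left winner at a point precedes or equals the right winner there. Successive blocks therefore share at most one entry of the old list, and the length grows by at most $B_t+K_t-1$. Every list thus has at most $N$ entries. Each winner takes one scan, so date $t$ costs $O(N(B_t+K_t))$, and the total is $O(N^2)$. Evaluation takes one further scan.

Finally, the index of the right winner is a nondecreasing function of $x$. It jumps exactly at the switching points and reaches the last index at finite wealth. Doubling until that index appears, and then bisecting on the index, encloses every switching point. ∎
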